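# The Capacity of Privacy-preserving Bloom Filters for Joint Counting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Physical analytics systems can summarize the devices seen at each location by a Bloom filter whose bits are flipped to ensure differential privacy. We determine how accurately many such filters can be combined. Consider $n$ filters of $m$ bits that share one truly random hash function and hold at most $N$ devices, each bit being flipped with probability $(1-\eta)/2$. Let $\sigma=\eta^{-n}e^{(1+\eta^2)N/m}$. We prove that the minimax root mean squared error for the hardest set expression is $(\frac12+o(1))\sigma\sqrt m$. This holds when $N=\Omega(m)$, $(N/m)^2=o(n)$, $\sigma\to\infty$ and, for some fixed $\alpha>0$, $n\le m^\alpha$ and $\sigma\le m^{1/2-\alpha}$. The optimum is attained by plain inclusion-exclusion, although it combines $2^n$ noisy estimates. We also obtain a sharp threshold. For $N\ge m$ and $n$ between $\omega(\log m)$ and $m^{o(1)}$, all set expressions can be counted with error $o(N)$ if the mean number of devices plus flipped bits per position is $c\ln m$ with $c<1/4$, but not if $c>1/4$.

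**Keywords:** Physical Analytics, Differential Privacy, Bloom Filters, Inclusion-Exclusion, Minimax Estimation.

## 1 Introduction

Most questions about human mobility involve several sets of devices at once. An operator may want to know how many commuters were present on every day of a month, or how many visited exactly three stations. To answer such questions without storing identifiers, Alaggan, Cunche, and Gambs [1] proposed to encode each set in a perturbed Bloom filter, called a BLIP, and to estimate joint counts from the released filters.

An analyst must then undo both the bit flips and the hash collisions, and collisions lead to a dilemma. The estimator of [1] leaves them largely uncorrected. Its bias is of order $N^2/m$, which calls for large filters, while its noise grows as $\sqrt m$. For a fixed number of sets and a fixed privacy level, the best balance gives an error bound of order $N^{2/3}$. The alternative, used as a baseline in [1], estimates all $2^n$ unions and applies inclusion-exclusion. This approach is commonly held to compound the errors of its terms [7, 13], and the triangle inequality indeed loses a factor of up to $3^n$. Neither analysis says how much information the filters contain.

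We settle this question, for the worst-case set expression, over a wide range of parameters. The answer is governed by the quantity
$$\sigma=\eta^{-n}e^{(1+\eta^2)N/m}.$$

- **Exact error.** Under the conditions listed in the abstract, the minimax error is $(\frac12+o(1))\sigma\sqrt m$, and inclusion-exclusion attains it. The whole factor $3^n$ disappears by cancellation (Theorems 3.2 and 4.2).
- **Capacity.** One unperturbed filter can count up to about $m\ln m$ devices. When $n$ is between $\omega(\log m)$ and $m^{o(1)}$, joint counting breaks down at a quarter of this value. With privacy, one flipped bit consumes as much capacity as one device (Theorem 4.3).
- **Filter size.** When $n$ and $\eta^{-n}$ tend to infinity with $n\le N^\alpha$ and $\eta^{-n}\le N^{1/2-\alpha}$, the size $m=2(1+\eta^2)N$ is asymptotically optimal, with error $\eta^{-n}\sqrt{e(1+\eta^2)N/2}$ (Corollary 4.5).

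These results are statistical: the estimator takes time exponential in $n$.

Section 2 fixes the model. Section 3 presents the estimator and its upper bound, and Section 4 gives the lower bound and its consequences. We discuss limitations in Section 5 and related work in Section 6, and conclude in Section 7. The proofs are in the appendices.

## 2 Background

### 2.1 Privacy-preserving Bloom Filters

Let $S_1,\dots,S_n$ be sets whose union contains at most $N$ devices. The *pattern* $x_i\in\{0,1\}^n$ of device $i$ records the sets to which it belongs, and $|x|$ denotes the number of ones in $x$. By adding devices with pattern $0$, we may assume that there are exactly $N$.

A single hash function sends each device independently and uniformly to one of $m\ge2$ positions. Reading position $c$ across the $n$ filters gives the *column* $Y_c\in\{0,1\}^n$, which is the bitwise OR of the patterns hashed to $c$.

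**Definition 2.1** (BLIP [3])**.** For $\eta\in(0,1]$, the released columns $B_1,\dots,B_m$ are obtained by flipping every bit of $Y_1,\dots,Y_m$ independently with probability $(1-\eta)/2$.

Each filter is $\varepsilon$-differentially private for $\eta=(e^\varepsilon-1)/(e^\varepsilon+1)$, and $\eta=1$ gives unperturbed filters. In the absence of intrusions, the Pan-Private BLIP of [1] has the same output distribution. Our estimator is a post-processing of this output and thus preserves its privacy guarantees.

Throughout the paper, we write
$$\lambda=\frac Nm,\quad \varphi=1-\frac1m,\quad W=\eta^{-n},\quad \beta=1+\eta^2,\quad \sigma=We^{\beta\lambda},\quad \tau=We^{2\lambda}.$$

### 2.2 Joint Counts

**Definition 2.2** (Set expression)**.** A set expression is a function $f:\{0,1\}^n\to\{0,1\}$ with $f(0)=0$. Its count is $T_f=\sum_i f(x_i)$.

This covers everything built from unions, intersections and differences. In particular, it covers the *$t$-out-of-$n$ distinct count* $T_t$ of [1], the number of devices with $|x_i|=t$.

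**Definition 2.3** (Minimax error)**.** Let
$$R(f)=\inf_{\widehat T}\ \sup_{x_1,\dots,x_N}\big(\mathbb E(\widehat T-T_f)^2\big)^{1/2},\qquad R=\max_f R(f).$$
The estimator sees $B_1,\dots,B_m$ and knows $f,n,m,N,\eta$. The expectation is over the hash function and the flips.

Note that $R\le N$, since the estimator may always answer $0$.

## 3 Counting by Inclusion-Exclusion

### 3.1 The Estimator

For $A\subseteq[n]$, let $e_A(x)$ indicate that $x_j=0$ for all $j\in A$, and let $N_A=|\bigcup_{j\in A}S_j|$. The indicator of a pattern $x$ is a signed sum of $2^{|x|}$ functions $e_A$. Hence every real function $f$ has an expansion
$$f=\sum_A c_Ae_A,\qquad \sum_A|c_A|\le 3^n\|f\|_\infty. \tag{1}$$
If $f(0)=0$, then $\sum_Ac_A=0$ and $T_f=-\sum_Ac_AN_A$. This is the inclusion-exclusion formula.

**Definition 3.1** (Inclusion-exclusion estimator)**.** Let
$$u_{cj}=\frac{\mathbf 1[B_{cj}=0]-(1-\eta)/2}{\eta},\qquad \widehat z_A=\frac1m\sum_{c=1}^m\prod_{j\in A}u_{cj}.$$
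If some $\widehat z_A\le0$, set $\widehat T_f=0$. Otherwise, $\widehat T_f$ is the projection on $[0,N]$ of
$$-\sum_Ac_A\frac{\ln\widehat z_A}{\ln\varphi}.$$

This is essentially the baseline of [1], with its linear program for undoing the flips replaced by the standard unbiased correction. The ratio $\ln\widehat z_A/\ln\varphi$ is the linear counting estimate [12] of $N_A$.

### 3.2 Upper Bound

**Theorem 3.2** (Upper Bound)**.** *There is an absolute constant $C$ such that, if $m\ge Cn(1+\lambda)\tau^2$, then for every input and every set expression $f$,*
$$\big(\mathbb E(\widehat T_f-T_f)^2\big)^{1/2}\le \tfrac12\sigma\sqrt m+C(1+\lambda)^2\tau^2 .$$
*Under the same condition, the vector $(T_1,\dots,T_n)$ is estimated with root mean squared Euclidean error at most twice this bound.*

The proof (Appendices A and B) expands all the logarithms to order $n$. At each order, the $2^n$ terms recombine into one convolution power, which can be bounded without reference to the coefficients $c_A$. The factor $3^n$ multiplies only the remainder, which is small enough to absorb it.

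## 4 Capacity of BLIPs

### 4.1 Lower Bound

Our hard inputs consist mostly of devices seen only once, whose collisions act as one-sided noise on each bit. The joint effect of this noise and of the flips is measured by
$$v(q)=\frac{\eta^{-2}-1}{q^2}+\frac4q-3,\qquad 0<q\le1,$$
in which $q$ is the probability that no such device sets a given bit.

**Theorem 4.1** (Lower Bound)**.** *Let $f$ be a set expression that vanishes when $|x|=1$, and let $0<M<N/3$. Put*
$$q=e^{-(N-3M)/(mn)},\qquad V=v(q)^n,\qquad p=\frac{1-1/v(q)}2 .$$
*Let $g=\mathbb E[(-1)^{|X|}f(X)]$, in which $X$ has independent $\mathrm{Bernoulli}(p)$ bits. Then*
$$R(f)\ge |g|\left(\frac{\pi^2}{M^2}+\frac1{mV}\right)^{-1/2}-3\sqrt N .$$

The proof is in Appendix C. The remaining results of this section are derived in Appendix D. In each of them, all parameters, including $\eta$, may vary along the sequence considered.

### 4.2 Exact Error and Threshold

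**Theorem 4.2** (Exact Minimax Error)**.** *Fix $\alpha>0$. Suppose that $m\to\infty$ and*
$$\lambda\ge\alpha,\qquad \lambda^2=o(n),\qquad n\le m^\alpha,\qquad \sigma\to\infty,\qquad \sigma\le m^{1/2-\alpha}.$$
*Then*
$$R=\left(\tfrac12+o(1)\right)\eta^{-n}e^{(1+\eta^2)N/m}\sqrt m,$$
*and the estimator of Definition 3.1 attains this value.*

**Theorem 4.3** (Capacity)**.** *Suppose that $m\to\infty$, $N\ge m$, $\lambda=o(n)$, $n=m^{o(1)}$ and $\ln\sigma/\ln m\to s\in(0,\infty)$.*

1. *If $s<1/2$, then $R=m^{1/2+s+o(1)}=o(N)$.*
2. *If $s>1/2$, then $R=\Theta(N)$.*

The lower bounds in both theorems hold for $T_2+T_4+\cdots$. They therefore apply to the $\ell_1$ error of any estimator of the $t$-out-of-$n$ counts.

To interpret the threshold, assume in addition that $n/\ln m\to\infty$ and that
$$\underbrace{N/m}_{\text{devices per position}}+\underbrace{n(1-\eta)/2}_{\text{flipped bits per position}}=c\ln m$$
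for a constant $c>0$. Then $\eta\to1$ and $s=2c$, so the threshold lies at $c=1/4$. In particular, for unperturbed filters with $1/4<c<1$, any given union can still be counted by linear counting, while the $t$-out-of-$n$ distribution is lost.

For somewhat larger $n$, the plain intersection already has the worst possible exponent.

**Corollary 4.4** (Intersection)**.** *Let $\eta=1$, $\lambda/\ln m\to c\in(0,\infty)$ and $\exp((\ln m)^{2/3})\le n\le m^{o(1)}$. The minimax error for $|S_1\cap\dots\cap S_n|$ is $m^{\min(1/2+2c,\,1)+o(1)}$.*

### 4.3 Choice of the Filter Size

In [1], the size $m$ is tuned with the help of an empirically estimated multiplier. Once collisions are corrected, it has a closed form.

**Corollary 4.5** (Optimal Size)**.** *Fix $\alpha>0$. Suppose that $n\to\infty$, $W\to\infty$, $n\le N^\alpha$ and $W\le N^{1/2-\alpha}$. Then*
$$\inf_m R=(1+o(1))\,\eta^{-n}\sqrt{e(1+\eta^2)N/2},$$
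*and $m=\lceil2(1+\eta^2)N\rceil$ attains this value.*

## 5 Discussion

**Running time.** Starting from the histogram of the columns and the truth table of $f$, coordinate-by-coordinate transforms compute the estimator in $O(mn+n2^n)$ operations. For fixed $\varepsilon$, the hypothesis of Theorem 3.2 forces $n=O(\log m)$, so this is polynomial in $m$. It is not polynomial when $n/\log m\to\infty$.

**Privacy regime.** Theorems 4.2 and 4.3 and Corollary 4.5 allow a fixed $\varepsilon$. The reading of the threshold as $c=1/4$ concerns many lightly perturbed filters. As in [1], a device that belongs to $k$ sets is protected only at level $k\varepsilon$.

**Scope.** Our errors are additive, and particular expressions can be much easier than the hardest one. The lower bounds concern BLIPs with one truly random hash function, not all private sketches. The constant $C$ is large and we have not optimized it, so our results do not contradict the experiments of [1] in which the baseline performs worse.

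## 6 Related Work

Whang, Vander-Zanden, and Taylor [12] analyzed counting from one unperturbed filter, with variance about $m(e^\lambda-\lambda-1)$. Alaggan, Gambs, and Kermarrec introduced BLIP [3], and Alaggan, Gambs, Matwin, and Tuhin [4] estimated the intersection of two BLIPs. In [2], Alaggan, Cunche, and Minier treated $n$ perturbed indicator vectors. The factor $\eta^{-n}$ already appears in their upper bound, but their model has no collisions.

Hehir, Ting, and Cormode [9] designed merge operations for flipped sketches, mainly in order to count unions. Polyanskiy, Suresh, and Wu [10] showed that, without collisions, the frequency of a single pattern can be estimated from flipped samples at a cost subexponential in $n$. This does not conflict with our bounds, which concern the hardest expression.

Dasgupta, Lang, Rhodes, and Thaler [7], as well as Yu and Weber [13], support set expressions by storing hash values that identify sampled items. Both cite the poor accuracy of inclusion-exclusion on HyperLogLog sketches as a motivation. Our result shows that, for Bloom filters satisfying the hypothesis of Theorem 3.2, the additive error does not compound.

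Undoing random superpositions by a convolution logarithm is known in statistics as decompounding, and our viewpoint is indebted to the plug-in approach of Buchmann and Grübel [5]. Chen, Indyk, and Woodruff [6] invert collisions in an array of counters at constant load. Wang [11] expands a statistic in characters and estimates each of them from the sketch, with a guarantee that degrades when the terms cancel. This cancellation is the main difficulty in our setting. We are not aware of an earlier determination of the minimax constant or of the threshold for many filters.

## 7 Conclusion

In the ranges stated, the worst-case accuracy of joint counting from BLIPs is determined by $\eta^{-n}e^{(1+\eta^2)N/m}$, and inclusion-exclusion is optimal down to the leading constant. Two questions remain open. The first is whether the threshold can be reached in time polynomial in $m$ and $n$. The second is where it lies when $n$ and $\lambda$ are both of order $\log m$, or when $n$ exceeds $m^{o(1)}$.

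## References

[1] M. Alaggan, M. Cunche, and S. Gambs. Privacy-preserving Wi-Fi analytics. *Proceedings on Privacy Enhancing Technologies*, 2018. DOI 10.1515/popets-2018-0010.

[2] M. Alaggan, M. Cunche, and M. Minier. Non-interactive (t, n)-incidence counting from differentially private indicator vectors. In *IWSPA*, 2017.

[3] M. Alaggan, S. Gambs, and A.-M. Kermarrec. BLIP: Non-interactive differentially-private similarity computation on Bloom filters. In *SSS*, 2012.

[4] M. Alaggan, S. Gambs, S. Matwin, and M. Tuhin. Sanitization of call detail records via differentially-private Bloom filters. In *DBSec*, 2015.

[5] B. Buchmann and R. Grübel. Decompounding: an estimation problem for Poisson random sums. *Annals of Statistics*, 31(4):1054–1074, 2003.

[6] J. Y. Chen, P. Indyk, and D. P. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. arXiv:2311.17868.

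[7] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. arXiv:1510.01455.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[9] J. Hehir, D. Ting, and G. Cormode. Sketch-Flip-Merge: Mergeable sketches for private distinct counting. arXiv:2302.02056.

[10] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[11] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

[12] K.-Y. Whang, B. T. Vander-Zanden, and H. M. Taylor. A linear-time probabilistic counting algorithm for database applications. *ACM Transactions on Database Systems*, 15(2):208–229, 1990.

[13] Y. W. Yu and G. M. Weber. HyperMinHash: MinHash in LogLog space. arXiv:1710.08436.

## A Proofs of Two Moment Bounds

### A.1 Nomenclature

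We multiply signed measures on $\{0,1\}^n$ by the rule $\delta_x\delta_y=\delta_{x\vee y}$, extended bilinearly. This gives a commutative algebra with unit $\delta_0$. The $\ell_1$ norm $\|\cdot\|$ is submultiplicative, and we also use it for tensors. We write $\langle f,a\rangle=\sum_xf(x)a(x)$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Since $e_A(x\vee y)=e_A(x)e_A(y)$, the map $a\mapsto\langle e_A,a\rangle$ is multiplicative. The law of a column, and its inverse in this algebra, are
$$P=\prod_i\Big(\varphi\delta_0+\frac{\delta_{x_i}}m\Big),\qquad P^{-1}=\prod_i\frac{\delta_0-\delta_{x_i}/m}{\varphi}. \tag{2}$$
The second formula follows from $\delta_x\delta_x=\delta_x$. In particular, $\langle e_A,P\rangle=\varphi^{N_A}$ and $\|P^{-1}\|\le\varphi^{-2N}$.

Let $U_c$ be the product measure whose $j$th factor puts mass $u_{cj}$ on $0$ and $1-u_{cj}$ on $1$. Each factor has total mass $1$ and norm $1/\eta$. Thus
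$$\|U_c\|=W,\qquad \mathbb E[U_c\mid Y_c]=\delta_{Y_c}.$$
Finally, let $\widehat P=\frac1m\sum_cU_c$, so that $\widehat z_A=\langle e_A,\widehat P\rangle$.

We will use the following bounds, valid for $y\ge0$:
$$1+2\beta y\le\eta^2v(e^{-y})\le e^{2\beta y}. \tag{3}$$
Indeed, the middle term equals $1+\sum_{k\ge1}\big((1-\eta^2)2^k+4\eta^2\big)y^k/k!$. The bracket is $2\beta$ for $k=1$ and lies in $[0,2^k]$ for $k\ge2$.

### A.2 One Column

**Lemma A.1.** $\mathbb E\|P^{-1}U_c\|^2\le W^2\varphi^{-2\beta N}$.

*Proof.* We prove a stronger statement, in which $U$ is computed from a flipped copy of $Y_c\vee z$ for an arbitrary fixed pattern $z$. We use induction on $N$, for all $n\ge0$ and all $z$ simultaneously.

*Case 1: every pattern has at most one 1.* This includes $N=0$. The bits of $Y_c$ are then independent, and bit $j$ is zero with probability $q_j=\varphi^{|S_j|}$. Hence $P^{-1}U$ is a product measure with independent factors $(u_j/q_j,\,1-u_j/q_j)$. Since $u_j\notin(0,1)$, such a factor has norm $|2u_j/q_j-1|$.

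Given the unflipped bit, $u_j$ has variance $(\eta^{-2}-1)/4$. Its mean is $1$ if that bit is zero, and $0$ otherwise. If $z_j=0$, the mean squared norm of the factor is therefore
$$\frac{\eta^{-2}-1}{q_j^2}+q_j\Big(\frac2{q_j}-1\Big)^2+1-q_j=v(q_j).$$
If $z_j=1$, it is $(\eta^{-2}-1)/q_j^2+1\le v(q_j)$. By (3), the product over $j$ is at most $W^2\prod_jq_j^{-2\beta}\le W^2\varphi^{-2\beta N}$.

*Case 2: some device has a pattern $x$ with $|x|\ge2$.* Let $P_-$ be the column law without this device, and let $L=W\varphi^{-\beta(N-1)}$. Condition on whether the device is hashed to $c$, and absorb $x$ into $z$ if it is. By (2),
$$\|P^{-1}U\|\le\varphi^{-1}\Big(\|P_-^{-1}U\|+\frac1m\|\delta_xP_-^{-1}U\|\Big).$$
By induction, $\|P_-^{-1}U\|$ has $L^2$ norm at most $L$.

For any measure $a$, the norm $\|\delta_xa\|$ is the norm of the marginal of $a$ on the coordinates outside $x$. Taking this marginal is an algebra homomorphism. It maps $P_-$ and $U$ to the corresponding objects for the remaining $n-|x|$ filters. By induction, $\|\delta_xP_-^{-1}U\|$ thus has $L^2$ norm at most $\eta^{|x|}L\le\eta^2L$.

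Minkowski's inequality now gives the bound $L(1+\eta^2/m)/\varphi\le L\varphi^{-\beta}$. □

### A.3 All Columns

**Lemma A.2.** *For every integer $s\ge1$,*
$$\big\|\mathbb E(\widehat P-P)^{\otimes s}\big\|\le(330\,W\omega)^s,\qquad \omega=\sqrt{s(1+\lambda)/m}.$$

*Proof.* Let $D_c=U_c-P$, so that $\|D_c\|\le2W$. The claim is immediate if $\omega\ge1/2$, so assume $\omega<1/2$. In particular, $s<m$.

Fix a tuple $(c_1,\dots,c_s)$. Let $K$ be its set of positions, and suppose that $j$ of them occur exactly once. We first show that
$$\|\mathbb E\,D_{c_1}\otimes\dots\otimes D_{c_s}\|\le(2e^4W)^s\omega^j. \tag{4}$$

Let $\xi_{ic}$ indicate that device $i$ is hashed to $c$. Given these indicators, the flips in different columns are independent. Up to the order of the factors, the conditional expectation of the tensor is therefore $\Xi=\bigotimes_{c\in K}\Xi_c$, in which $\Xi_c$ depends only on $(\xi_{ic})_i$. This formula defines $\Xi$ for every binary array, and $\|\Xi\|\le(2W)^s$. If $c$ occurs once, then $\Xi_c=\delta_{Y_c}-P$.

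Let $\mathbb Q$ be the law under which all $\xi_{ic}$, $c\in K$, are independent $\mathrm{Bernoulli}(1/m)$ variables. Put $w_{ic}=(m\xi_{ic}-1)/\varphi$. Then
$$\mathbb E_{\mathbb Q}w_{ic}=0,\qquad \mathbb E_{\mathbb Q}[w_{ic}(\xi_{ic}-1/m)]=1,\qquad \mathbb E_{\mathbb Q}|w_{ic}|=2.$$
Expanding in this orthogonal basis, the true law has the following density with respect to $\mathbb Q$:
$$\prod_i\sum_{J\subseteq K}a_J\prod_{c\in J}w_{ic},\qquad a_J=\mathbb E\prod_{c\in J}\Big(\xi_{ic}-\frac1m\Big)=(1-|J|)\Big(-\frac1m\Big)^{|J|}.$$
The last equality holds because a device occupies only one position.

Substituting this density writes $\mathbb E\,\Xi$ as a sum over $(J_1,\dots,J_N)$. Suppose that a position $c$ occurs once and belongs to no $J_i$. The corresponding term then vanishes, since the columns are independent under $\mathbb Q$ and $\mathbb E_{\mathbb Q}\Xi_c=0$. Every other term has $\sum_i|J_i|\ge j$ and norm at most $(2W)^s\prod_i|a_{J_i}|2^{|J_i|}$. Consequently,
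$$\|\mathbb E\,\Xi\|\le(2W)^s\omega^j\Big(\sum_J|a_J|(2/\omega)^{|J|}\Big)^N.$$
Let $y=2s/(m\omega)=2\omega/(1+\lambda)\le1$. The inner sum is at most $1+\sum_{k\ge2}(k-1)y^k/k!\le1+y^2$. As $Ny^2\le4s$, this proves (4).

Next, there are at most $2^k(ms)^{k/2}$ tuples of length $k\le s$ in which no position occurs exactly once. Indeed, there are at most $2^k$ choices for the indices of first occurrences. These number at most $k/2$ and have $m$ possible values each, while every other entry has at most $s\le m$ possible values.

Summing (4) over all tuples and dividing by $m^s$ gives
$$\frac{(2e^4W)^s}{m^s}\sum_j\binom sj(m\omega)^j(2\sqrt{ms})^{s-j}\le(6e^4W\omega)^s,$$
and $6e^4<330$. □

## B Proof of Upper Bound

*Proof of Theorem 3.2.* Let $\Delta=P^{-1}(\widehat P-P)$ and $d_A=\langle e_A,\Delta\rangle=\widehat z_A\varphi^{-N_A}-1$. Let $G$ be the event that $|d_A|\le1/2$ for all $A$. On $G$, the error before projection is
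$$\frac1{\ln(1/\varphi)}\sum_Ac_A\ln(1+d_A). \tag{5}$$
The prefactor is at most $m$, and the projection cannot increase the error.

**Powers of $\Delta$.** Let $\|h\|_\infty\le1$. Then $\langle h,\Delta^r\rangle$ is the pairing of $(\widehat P-P)^{\otimes r}$ with the kernel
$$(y_1,\dots,y_r)\mapsto\langle h,P^{-r}\delta_{y_1\vee\dots\vee y_r}\rangle,$$
which is bounded by $\varphi^{-2Nr}$. Its square is a pairing with $(\widehat P-P)^{\otimes2r}$. Lemma A.2 with $s=2r$ gives
$$\|\langle h,\Delta^r\rangle\|_2\le(r\rho^2)^{r/2},\qquad \rho^2=2\cdot330^2(1+\lambda)W^2\varphi^{-4N}/m.$$
Under the hypothesis, $\varphi^{-N}=e^\lambda(1+O(\lambda/m))$, so $\rho^2=O((1+\lambda)\tau^2/m)$. For $C$ large enough, we thus have $(n+1)\rho^2\le1/64$, and
$$\|\langle h,\Delta^r\rangle\|_2\le r\,8^{2-r}\rho^2\qquad(2\le r\le n+1). \tag{6}$$

**The bad event.** Since $d_A^r=\langle e_A,\Delta^r\rangle$, inequality (6) also bounds $\|d_A^{n+1}\|_2$. By Markov's inequality and a union bound,
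$$\Pr[G^c]\le2^n4^{n+1}\big((n+1)8^{1-n}\rho^2\big)^2\le128\rho^4/n. \tag{7}$$
The error is always at most $N$, so $G^c$ contributes at most $12N\rho^2$ to its $L^2$ norm.

**Higher-order terms.** We have $\sum_Ac_Ad_A^r=\langle f,\Delta^r\rangle$. On $G$, expanding each logarithm to order $n$ therefore gives
$$\Big|\sum_Ac_A\ln(1+d_A)-\langle f,\Delta\rangle\Big|\le\sum_{r=2}^n\frac{|\langle f,\Delta^r\rangle|}r+\sum_A|c_A||d_A|^{n+1}.$$
By (1) and (6), the right-hand side has $L^2$ norm at most $\frac87\rho^2+3^n(n+1)8^{1-n}\rho^2\le8\rho^2$.

**The linear term.** As $f(0)=0$, we have $m\langle f,\Delta\rangle=\sum_c\psi_c$, in which $\psi_c=\langle f,P^{-1}U_c\rangle$ has mean zero. The measure $P^{-1}U_c$ has total mass $1$, and $|f-\frac12|\le\frac12$. Hence $|\psi_c-\frac12|\le\frac12\|P^{-1}U_c\|$, and Lemma A.1 gives
$$\operatorname{Var}\psi_c\le\tfrac14W^2\varphi^{-2\beta N}.$$

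To bound the covariances, expand $\mathbb E[\psi_c\mid Y_c]=\sum_{I\ne\emptyset}b_I\prod_{i\in I}\tilde\xi_{ic}$, in which $\tilde\xi_{ic}$ is $\xi_{ic}$ standardized. Distinct devices are independent, and $\mathbb E\,\tilde\xi_{ic}\tilde\xi_{ic'}=-1/(m-1)$ for $c\ne c'$. Since the flips are independent across columns,
$$\operatorname{Cov}(\psi_c,\psi_{c'})=\sum_{I\ne\emptyset}b_I^2\Big(\frac{-1}{m-1}\Big)^{|I|}\le\frac{\operatorname{Var}\psi_c}{(m-1)^2}.$$
It follows that
$$m\|\langle f,\Delta\rangle\|_2\le\frac{m}{2\sqrt{m-1}}W\varphi^{-\beta N}=\tfrac12\sigma\sqrt m+O\big((1+\lambda)\sigma/\sqrt m\big).$$
Adding $8m\rho^2+12N\rho^2=O((1+\lambda)^2\tau^2)$ proves the first claim.

**The $t$-out-of-$n$ vector.** Apply the argument on $G$ to $f=\sum_{t\ge1}\epsilon_t\mathbf 1[|x|=t]$ for signs $\epsilon_t$. Only the bound on the linear term changes, by a factor of $2$. Since (5) is linear in $f$, the average of its square over uniform signs is the squared Euclidean error before projection. On $G^c$, the squared Euclidean error is at most $nN^2$, and (7) absorbs the factor $n$. □

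## C Proof of Lower Bound

We use the van Trees inequality [8] in the following form. Suppose that $\theta$ has density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Suppose also that the observation takes finitely many values, with positive probabilities that are smooth in $\theta$, and that its Fisher information is at most $I$. Then every estimator satisfies $\mathbb E(\widehat\theta-\theta)^2\ge1/(\pi^2+I)$.

*Proof of Theorem 4.1.* Assume $g\ne0$, and write $v=v(q)$. Let $\mu$ be the law of $X$, and let $\kappa(x)=(-1)^{|x|}\mu(x)$. The signed measure $\kappa$ has total mass $\zeta=(1-2p)^n$.

**A random input.** Given $\theta$, create independent Poisson numbers of devices as follows:

- *background* devices, with mean $(N-3M)/n$ for each pattern having a single 1;
- *signal* devices, with mean $M(\mu(x)+\theta\kappa(x))$ for each pattern $x$.

The total is Poisson with mean at most $N-M$. By Chebyshev's inequality, it exceeds $N$ with probability at most $N/M^2$.

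By Poisson splitting, the columns are independent with law $P_0E_\theta$. Here $P_0$ has independent bits, each equal to zero with probability $q$, and
$$E_\theta=\exp\Big(\frac Mm\sum_x(\mu(x)+\theta\kappa(x))(\delta_x-\delta_0)\Big),\qquad \partial_\theta E_\theta=\frac Mm E_\theta(\kappa-\zeta\delta_0).$$

**Fisher information.** Let $F$ denote the flipping channel. Let $H_\theta$ be the channel that draws $z\sim E_\theta$ and overwrites each coordinate $j$ with $z_j=1$ by a freshly flipped 1. For every signed measure $a$, we have $F(aE_\theta)=H_\theta Fa$.

Put $b=FP_0$ and $d=F(P_0\kappa)$. A released column has the law $H_\theta b$, which has full support, and the derivative of this law is $(M/m)H_\theta(d-\zeta b)$. By Cauchy–Schwarz, $\sum(H_\theta a)^2/(H_\theta b)\le\sum a^2/b$ for every $a$. The Fisher information of one column is thus at most
$$\frac{M^2}{m^2}\sum_y\frac{(d(y)-\zeta b(y))^2}{b(y)}=\frac{M^2}{m^2}\Big(\sum_y\frac{d(y)^2}{b(y)}-\zeta^2\Big).$$

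Both $b$ and $d$ are product measures. With $b_0=(1-\eta)/2+\eta q$, their factors are respectively
$$(b_0,1-b_0)\qquad\text{and}\qquad(1-2p)(b_0,1-b_0)+p\eta q\,(1,-1).$$
Direct expansion shows that $4b_0(1-b_0)=\eta^2q^2(v-1)$. Each coordinate therefore contributes to $\sum d^2/b$ the factor
$$(1-2p)^2+\frac{p^2\eta^2q^2}{b_0(1-b_0)}=\frac1{v^2}+\frac{v-1}{v^2}=\frac1v.$$
Hence the $m$ columns have Fisher information at most $M^2/(mV)$.

**Reduction to counting.** The background does not contribute to $T_f$. Given $\theta$, this count is Poisson with mean $M\langle f,\mu\rangle+\theta Mg\le2M$.

Let $\widehat T$ have worst-case error $r$ on inputs with at most $N$ devices. Let $\widehat\theta$ be the projection of $(\widehat T-M\langle f,\mu\rangle)/(Mg)$ on $[-1,1]$. When there are more than $N$ devices, we bound $|\widehat\theta-\theta|$ by $2$. Since $|g|\le1$, Minkowski's inequality yields
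$$M|g|\,\|\widehat\theta-\theta\|_2\le r+\sqrt{2M}+2M\sqrt{N/M^2}\le r+3\sqrt N.$$
The van Trees inequality completes the proof. □

## D Proofs for Capacity

By (3) and $\ln(1+y)\ge y-y^2/2$, the quantity $V$ of Theorem 4.1 satisfies
$$V\ge W^2\Big(1+\frac{2\beta(N-3M)}{mn}\Big)^n\ge\sigma^2\exp\Big(-\frac{12M}m-\frac{8\lambda^2}n\Big). \tag{8}$$

Except in Corollary 4.4, we take for $f$ the indicator that $|x|$ is even and positive. Then $g=(1+1/V)/2-(1-p)^n$. Moreover, $np=\frac n2(1-V^{-1/n})\ge\frac14\min(n,\ln V)$. Hence $g\to1/2$ whenever $n$ and $V$ tend to infinity.

We also use $\lambda\le\ln\sigma$, together with the bound
$$1\le\tau/\sigma=e^{(1-\eta^2)\lambda}\le W^{2\lambda/n}\le\sigma^{2\lambda/n}. \tag{9}$$

*Proof of Theorem 4.2.* The hypotheses imply $n\to\infty$, $\lambda=o(n)$ and $\lambda=O(\ln m)$. By (9), $\tau=\sigma m^{o(1)}$. Thus $n(1+\lambda)\tau^2\le m^{1-\alpha+o(1)}$ and $(1+\lambda)^2\tau^2=o(\sigma\sqrt m)$, so Theorem 3.2 gives the upper bound.

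For the lower bound, take $M=m^{1-\alpha/2}$. By (8), $V\ge(1-o(1))\sigma^2$. Furthermore, $\sigma\sqrt m=o(M)$, and $\sqrt N\le\sqrt{m\ln\sigma}=o(\sigma\sqrt m)$. Theorem 4.1 gives $R\ge(\frac12-o(1))\sigma\sqrt m$. □

*Proof of Theorem 4.3.* Here $n\to\infty$, $N=m^{1+o(1)}$ and, by (9), $\tau=m^{s+o(1)}$.

If $s<1/2$, Theorem 3.2 applies and gives $R\le m^{1/2+s+o(1)}$. Taking $M=m/4$ in (8) gives $V\ge m^{2s-o(1)}$, and Theorem 4.1 gives the matching bound.

If $s>1/2$, take $M=aN$ for a constant $a>0$ such that $(2-12a)s>1$. By (8), $\ln V\ge(2-12a-o(1))\ln\sigma$, so $M^2=o(mV)$. Theorem 4.1 gives $R\ge(a/(2\pi)-o(1))N$. □

*Proof of Corollary 4.4.* The upper bound follows from Theorem 3.2 if $c<1/4$, and from $R\le N$ otherwise.

For the lower bound, let $k=\lceil(\ln m)^{3/5}\rceil$. We apply Theorem 4.1 with $M=m/4$ to $k^2$ sets, arranged in $k$ groups of $k$. As $\lambda=o(k^2)$, inequality (8) gives $V\ge m^{4c-o(1)}$. Also $p\sim2\lambda/k^2$, so $kp\to\infty$.

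Let $Z\sim\mathrm{Binomial}(k,p)$ and $g_t=\mathbb E[(-1)^Z\mathbf 1[Z\ge t]]$. For large $m$,
$$\sum_{t=1}^k|g_t-g_{t+1}|=\Pr[Z\ge1]\ge\tfrac12.$$
Hence $|g_t|\ge1/(4k)$ for some $1\le t\le k$. Let $f$ indicate that a pattern has at least $t$ ones in every group. It vanishes when $|x|\le1$, and $|g|=|g_t|^k\ge m^{-o(1)}$. Theorem 4.1 gives $R(f)\ge m^{\min(1/2+2c,1)-o(1)}$.

A device belongs to at least $t$ sets of a group exactly when it belongs to every union of $k-t+1$ of them. Thus $T_f$ is the size of an intersection of at most $k2^k\le n$ unions, which we repeat if necessary to obtain exactly $n$ sets. The unperturbed filter of a union is the OR of the filters of its members. Any estimator of the intersection therefore yields an estimator of $T_f$ with the same error. □

*Proof of Corollary 4.5.* For $m=\lceil2\beta N\rceil$, we have $\tau=O(W)$, $nW^2=o(m)$ and $W^2=o(W\sqrt N)$. Theorem 3.2 gives
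$$R\le(\tfrac12+o(1))\,We^{1/2}\sqrt{2\beta N},$$
which is the claimed value.

For arbitrary $m$, take $M=N^{1-\alpha/2}$. The minimum of $(1+y/n)^n/y$ over $y>0$ is $(1+\frac1{n-1})^{n-1}$, which tends to $e$. With $y=2\beta(N-3M)/m$, the first inequality of (8) therefore gives
$$mV\ge(1-o(1))\,2e\beta W^2N$$
uniformly in $m$. We also have $V\ge W^2\to\infty$, $W\sqrt N=o(M)$ and $\sqrt N=o(W\sqrt N)$. Theorem 4.1 gives the matching lower bound. □
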